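# The Limits of LIMDDs: A Complexity Trichotomy for Decision Diagrams with Local Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Local Invertible Map Decision Diagram (LIMDD) compresses a quantum state by merging subvectors that agree up to single-qudit operators from a group $G$. Efficient algorithms are known for the Pauli group and some other groups of monomial matrices, and it has been open which further groups can be used. We determine the complexity of equality testing for every fixed, finitely generated group with algebraic entries, in every local dimension. It is in P if $G$ is monomial, coNP-complete if $G$ is diagonalizable but not monomial, and $\mathrm{C_=P}$-complete otherwise. Hardness holds at constant width and extends to merging nodes and reading amplitudes. Unless P = NP, no non-monomial group therefore has a polynomial-time canonical form.

For unitary qubit groups containing the Pauli matrices, the same boundary separates classically easy fidelity estimation from BQP-complete fidelity estimation. With local Clifford labels, hardness starts at width one. For qubit groups that are neither monomial nor diagonalizable, we also show that every tensor network state is, up to ancillas, the difference of two constant-width diagrams of polynomial size. In contrast, a single diagram needs exponential size to represent certain matrix product states and matchgate states exactly, for every label group and every variable order.

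## 1 Introduction

Decision diagrams are used to simulate and verify quantum circuits because they can store an exponentially long vector compactly and still compare two vectors quickly [2, 3]. A diagram becomes smaller when more of its nodes may be merged. It remains useful only if one can recognize when a merge is allowed.

Vinkhuijzen, Coopmans, Elkouss, Dunjko and Laarman [1] proposed merging nodes that are related by a tensor product of matrices from a group $G$. Their motivation was SLOCC equivalence, where $G$ contains all invertible matrices. For the Pauli group, they obtained a polynomial-time canonical form and showed that every stabilizer state has a diagram of width one. They asked which other groups admit efficient algorithms, and how the resulting $G$-LIMDDs relate to tensor networks and matchgates.

Later work added phase rotations [4] and controlled phase rotations [5]. All these labels are *monomial*: they send each basis vector to a multiple of a basis vector. Quist, de Colnet, Reps and Laarman [5] showed by example that, beyond such labels, minimizing a diagram need not be a local computation. This leaves room for a global polynomial-time algorithm, for instance for the local Clifford group.

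We show that, unless P = NP, no non-monomial group has such an algorithm for its canonical form. Table 1 gives the classification, which is proved in Sec. 3. That section also shows that approximation does not help for unitary extensions of the Pauli group. In particular, adding the Hadamard gate to the Pauli labels lets diagrams of width one encode arbitrary quantum computations.

| Label group $G$ | Examples | Equality | Amplitudes |
|---|---|---|---|
| monomial | Pauli, $\langle X,T\rangle$ | in P | polynomial time |
| diagonalizable, not monomial | $\langle H\rangle$, $\langle\sqrt X\rangle$ | coNP-complete | #P-hard |
| all others | Clifford, $\langle H,T\rangle$ | $\mathrm{C_=P}$-complete | #P-hard |

*Table 1: Complexity of $G$-LIMDDs for a fixed, finitely generated group with algebraic entries. Scalars lie in a fixed, sufficiently large number field.*

Sec. 4 addresses the second question. With local Clifford labels, differences of two diagrams are as succinct as general tensor networks, if ancillas are allowed. A single diagram is much weaker. Even with arbitrary invertible labels, it needs size $2^{\Omega(n)}$ for an explicit matrix product state and for almost all Slater determinants of a certain filling.

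The main technical tool is an identity on four qudits. A diagram can always hold a sum of vectors if the summands are tagged by ancilla states with disjoint supports. The difficulty is to remove the tags, so that the summands interfere. Given any non-monomial matrix $g$, we construct two sets of four tags. One set has disjoint supports in the computational basis, and the other in the basis defined by $g$. Corresponding tags differ by the same nonzero vector. Subtracting the two tagged sums therefore leaves the untagged sum, and four diagrams have become two. Since this step can be repeated, a pair of diagrams can carry out a long linear computation without growing in width.

## 2 Preliminaries

### 2.1 Decision diagrams with local labels

Fix $d\ge2$ and a group $G$ of invertible $d\times d$ matrices. Vectors need not be normalized. A *$G$-LIM* on $k$ qudits is an operator $\lambda\,g_k\otimes\dots\otimes g_1$ with $\lambda\neq0$ and $g_i\in G$. Two vectors are *isomorphic* if a $G$-LIM maps one to the other.

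A *$G$-LIMDD* [1] is a leveled acyclic graph with one leaf, on level 0. A node $v$ on level $k\geq1$ has edges $e_0,\dots,e_{d-1}$ to level $k-1$. Each edge carries a $G$-LIM or the label 0. The leaf represents 1, an edge $e$ with label $A$ into a node $u$ represents $|e\rangle=A|u\rangle$, and
$$|v\rangle=\sum_b|b\rangle\otimes|e_b\rangle .$$
A diagram has one or more labeled *root edges* into level $n$. Its *width* is the largest number of nodes on a level. A *tower* is a diagram of width one. Diagrams are not assumed to be reduced.

A string $y=y_n\dots y_1$ selects the path that takes branch $y_k$ on level $k$. Let $\lambda(y)$ be the product of the scalars on this path. Let $h_i(y)$ be the product, root first, of the matrices that its labels apply to qudit $i$. For a root edge $e$,
$$|e\rangle=\sum_y\lambda(y)\;h_n(y)|y_n\rangle\otimes\dots\otimes h_1(y)|y_1\rangle. \tag{1}$$

We study three problems on a given diagram.

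- **Equal**$(G)$: decide whether two root edges represent the same vector.
- **Iso**$(G)$: decide whether two nodes represent isomorphic vectors, and so may be merged.
- **Amp**$(G)$: compute $\langle x|e\rangle$ for a basis string $x$.

### 2.2 Label groups

We call $G$ *monomial* if each of its elements has one nonzero entry per row and column. We call it *diagonalizable* if one change of basis makes all its elements diagonal.

In complexity statements, $G$ has a fixed finite set of generators with algebraic entries. Its elements are given as words in the generators and their inverses. Scalars are given in binary coordinates over a fixed number field $K$ containing these entries.

Our upper bounds hold for every such $K$. For hardness, we take $K$ to contain the finitely many constants chosen in Lemma 1 and in the proof of Theorem 8. These depend only on $G$. For the Clifford group, $K=\mathbb Q(i,\sqrt2)$ suffices.

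**Lemma 1.** *Let $\mathcal A$ be the linear span of $G$ over the algebraic numbers.*

*(a) If $G$ is not diagonalizable, there are $N\in\mathcal A$ and a vector $\xi$ with $N^2=0$ and $N\xi\ne0$.*

*(b) If $G$ is diagonalizable but not monomial, there are $\Pi\in\mathcal A$, vectors $\xi_0,\xi_1$ and a basis index $a$ with $\Pi\xi_b=b\,\xi_b$ and $\langle a|\xi_b\rangle=1$.*

*Proof.* (a) Suppose $\mathcal A$ has no nonzero nilpotent. By Wedderburn's theorem it is a product of copies of the field, so $G$ is diagonalizable. Hence $\mathcal A$ has a nonzero nilpotent, and we let $N$ be its last nonzero power.

(b) Here $\mathcal A$ is spanned by idempotents, and one of them, $\Pi$, is not diagonal. Some row $\langle a|\Pi$ is then not a multiple of $\langle a|$. Thus $\langle a|$ vanishes neither on the image of $\Pi$ nor on its kernel. ∎

### 2.3 Tensor networks, matchgate states and counting

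A *tensor network* is a collection of explicitly given tensors whose legs have dimension two. Some legs are paired into bonds and summed over. The remaining legs index the amplitudes of its state. A network without open legs is *closed* and represents a number. A sum of $r$ product states is a matrix product state (MPS) of bond dimension at most $r$, in every qubit order.

For a $k\times n$ matrix $V$ of rank $k$, the *Slater determinant* is $\sum_{|S|=k}\det(V_S)|S\rangle$. Here $V_S$ consists of the columns in $S$, in increasing order, and $|S\rangle$ is the indicator string of $S$. Up to normalization, these states are outputs of polynomial-size matchgate circuits [9].

A language is in $\mathrm{C_=P}$ if it is the zero set of a GapP function. GapP contains the polynomial-time integer functions and is closed under products and exponential sums [8]. The class $\mathrm{C_=P}$ contains coNP. Its standard complete problem asks whether a Boolean circuit $C$ satisfies $\sum_y(-1)^{C(y)}=0$. This sum is the value of a closed network of size linear in $C$, as is the number of satisfying inputs of $C$.

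## 3 The complexity of $G$-LIMDDs

The following theorem is our main result. Sec. 3.1 gives the construction behind it, Sec. 3.2 proves hardness, and App. A proves the upper bounds. Sec. 3.3 treats approximation.

**Theorem 2 (Trichotomy).** *Fix $d$, $G$ and $K$ as in Sec. 2.2.*

1. *If $G$ is monomial, then Equal$(G)$ and Amp$(G)$ are solvable in polynomial time.*
2. *If $G$ is diagonalizable but not monomial, then Equal$(G)$ is coNP-complete and Iso$(G)$ is coNP-hard.*
3. *Otherwise, Equal$(G)$ is $\mathrm{C_=P}$-complete and Iso$(G)$ is $\mathrm{C_=P}$-hard.*

*In cases 2 and 3, Amp$(G)$ is #P-hard. All hardness statements hold at width at most $4d^3+1$.*

### 3.1 A non-monomial label turns four diagrams into two

The *support* of a vector is the set of basis strings on which it is nonzero.

**Lemma 3 (Four-qudit identity).** *Let $g\in GL_d(K)$ be non-monomial. There are four-qudit vectors $\alpha_1,\dots,\alpha_4$ with pairwise disjoint supports, $\beta_1,\dots,\beta_4$ with pairwise disjoint supports, and $\gamma\ne0$, all over $K$, such that*
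$$g^{\otimes4}\beta_j-\alpha_j=\gamma\qquad(j=1,\dots,4).$$

*Proof.* We first find a two-dimensional normal form for $g$. Some column $g|c\rangle$ has at least two nonzero entries. Put $y_0=|c\rangle$ and write $gy_0=x_0+x_1$, where $x_0,x_1$ are nonzero and have disjoint supports.

The plane $g^{-1}\operatorname{span}(x_0,x_1)$ contains a nonzero vector $y_1$ whose $c$-th coordinate vanishes. Write $gy_1=px_0+qx_1$. After possibly exchanging $x_0,x_1$ and rescaling $y_1$, we have $gy_1=x_0+\rho x_1$ for some $\rho\in K$. The maps $E_x:|b\rangle\mapsto x_b$ and $E_y:|b\rangle\mapsto y_b$ then satisfy
$$gE_y=E_xM,\qquad M=\begin{pmatrix}1&1\\1&\rho\end{pmatrix}.$$
Their tensor powers are injective and preserve disjointness of supports. It therefore suffices to prove the identity for $M$.

Let $s_j\in\{0,1\}^4$ have its only 1 in position $j$, and let $\bar s_j$ be its complement. Set
$$\beta_j=\rho|s_j\rangle+|\bar s_j\rangle,\qquad \alpha_j=(1-\rho)^2\big(|s_j\rangle+\rho|\bar s_j\rangle\big).$$
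With $0^0=1$, we have $\langle z|M^{\otimes4}\beta_j=\rho^{1+z_j}+\rho^{|z|-z_j}$, where $|z|$ is the Hamming weight. The values are as follows.

| weight of $z$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $z_j=0$ | $1+\rho$ | $2\rho$ | $\rho+\rho^2$ | $2\rho^2+\rho(1-\rho)^2$ | |
| $z_j=1$ | | $2\rho+(1-\rho)^2$ | $\rho+\rho^2$ | $2\rho^2$ | $\rho^2+\rho^3$ |

Subtracting $\alpha_j$ removes the two terms containing $(1-\rho)^2$. What remains depends only on $|z|$, and defines $\gamma$. It is nonzero because $1+\rho$ and $2\rho$ cannot both vanish. ∎

For any four vectors $u_1,\dots,u_4$, Lemma 3 gives
$$(g^{\otimes4}\otimes I)\sum_j\beta_j\otimes u_j\;-\;\sum_j\alpha_j\otimes u_j\;=\;\gamma\otimes(u_1+u_2+u_3+u_4). \tag{2}$$
The next proposition iterates this equation.

**Proposition 4.** *Let $G$ be non-monomial. Let $\varphi$ be a product state on $m$ qudits, and let $O_1,\dots,O_s$ be operators given as sums of $G$-LIMs, with $r$ terms in total. In polynomial time, one can construct a $G$-LIMDD on $m+4r$ qudits, of width at most $4d^3$, with root edges $e,f$ such that*
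$$|e\rangle-|f\rangle=\gamma^{\otimes r}\otimes O_s\cdots O_1\varphi .$$

*Proof.* Say that a pair of edges *holds* the difference of their vectors. Initially $\varphi$ is held by a tower and a zero edge. We use two operations, each of which adds four levels.

*Addition.* Suppose $u_1,\dots,u_4$ are represented by edges. Build a complete $d$-ary tree of depth four. Let its final edge for the string $z$ represent $\alpha_j(z)u_j$, where $j$ is the unique index with $\alpha_j(z)\ne0$. If there is no such index, use a zero edge. This tree represents $\sum_j\alpha_j\otimes u_j$.

Build a second tree from the $\beta_j$ and give it the root label $g^{\otimes4}\otimes I$. By (2), the two trees hold $\gamma\otimes\sum_ju_j$. Signs can be absorbed into labels, so from pairs holding $t$ and $t'$ we obtain one pair holding $\gamma\otimes(t+t')$.

*Padding.* A tree whose final edge for $z$ represents $\gamma(z)u$ represents $\gamma\otimes u$. Two such trees turn a pair holding $t$ into a pair holding $\gamma\otimes t$.

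Now suppose a pair holds $t$, and let $O=F_1+\dots+F_q$ be a sum of LIMs. After round $j$ we keep two pairs, holding
$$\gamma^{\otimes j}\otimes t\qquad\text{and}\qquad\gamma^{\otimes j}\otimes(F_1+\dots+F_j)t .$$
In round $j+1$, copy the two root edges of the first pair and multiply their labels by $I\otimes F_{j+1}$. This creates no nodes. Add the result to the second pair, and pad the first pair.

After $q$ rounds, the second pair holds $\gamma^{\otimes q}\otimes Ot$. We continue from it with the next operator, extended by the identity on the added qudits.

Each round builds four trees, each of width $d^3$. Every new label is a product of a constant scalar, at most one $F_j$, and at most one copy of $g^{\otimes4}\otimes I$. The construction thus takes polynomial time. ∎

### 3.2 Equality, amplitudes and merging are hard

We first express tensor contraction by operators in the span of $G$.

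**Lemma 5.** *Let $G$ be neither monomial nor diagonalizable. With $N,\xi$ from Lemma 1, define $J|0\rangle=\xi$ and $J|1\rangle=N\xi$. Given a tensor network over $K$ with $b$ bonds and $n$-qubit state $\psi$, one can construct in polynomial time a diagram of width at most $4d^3$ with*
$$|e\rangle-|f\rangle=\gamma^{\otimes r}\otimes(N\xi)^{\otimes2b}\otimes J^{\otimes n}\psi$$
*for some polynomially bounded $r$.*

*Proof.* Use two qudits $(\kappa,0),(\kappa,1)$ for each bond $\kappa$ and one qudit for each open leg. Start them all in $\xi$. Associate an operator with each leg and each value $a\in\{0,1\}$ of its index:

- the first end of bond $\kappa$ applies $N$ to qudit $(\kappa,a)$;
- the second end applies $N$ to qudit $(\kappa,1-a)$;
- an open leg applies $N^a$ to its own qudit.

For each tensor, form the sum, over all values of its indices, of its entry times the product of the associated operators. Since $N$ is a combination of at most $d^2$ elements of $G$, a tensor with $l$ legs gives at most $(2d^2)^l$ LIMs. This is polynomial in the size of its table.

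Expand the product of these sums. If the two ends of a bond choose different values, they apply $N$ to the same qudit, and the term vanishes. If they agree, both qudits end in $N\xi$. The product therefore maps the initial state to $(N\xi)^{\otimes2b}\otimes J^{\otimes n}\psi$. Apply Proposition 4. ∎

*Proof of the hardness statements in Theorem 2.* In case 3, apply Lemma 5 to a closed network. The vector $|e\rangle-|f\rangle$ is the value of the network times a known nonzero vector. Equality thus tests whether that value is zero, which is $\mathrm{C_=P}$-hard. Two amplitude queries recover the value, which is #P-hard.

In case 2, use Lemma 1(b). Given a 3-CNF formula on $m$ variables, start from $(\xi_0+\xi_1)^{\otimes m}$. Put $\Pi^{(1)}=\Pi$ and $\Pi^{(0)}=I-\Pi$. For a clause falsified by the values $p,q,t$ of variables $i,j,k$, apply
$$I-\Pi_i^{(p)}\Pi_j^{(q)}\Pi_k^{(t)} .$$
This is a sum of a bounded number of LIMs. Proposition 4 gives
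$$|e\rangle-|f\rangle=\gamma^{\otimes r}\otimes\sum_{z\text{ satisfying}}\xi_{z_m}\otimes\dots\otimes\xi_{z_1}.$$
The summands are linearly independent, so $|e\rangle=|f\rangle$ exactly when the formula is unsatisfiable. Moreover, the amplitude of the sum at $a^m$ is the number of satisfying assignments. Two amplitude queries recover this number.

Finally, we reduce Equal to Iso. Given root edges $e,f$ on $n$ qudits, build nodes for
$$p=|0\rangle|e\rangle+|1\rangle|0^n\rangle,\qquad q=|0\rangle|f\rangle+|1\rangle|0^n\rangle,$$
$$u=|0\rangle\otimes p+|1\rangle\otimes p,\qquad v=|0\rangle\otimes p+|1\rangle\otimes q .$$
This increases the width by at most one. If $|e\rangle=|f\rangle$, then $u=v$. Otherwise $p$ and $q$ are linearly independent. Then $u$ and $v$ have Schmidt ranks one and two across the top qudit, so no LIM relates them. ∎

**Corollary 6.** *Let $G$ be non-monomial and assume P ≠ NP. No polynomial-time algorithm maps $G$-LIMDDs to a canonical representation of their vectors, in any data structure. Nor can one convert, in polynomial time, a diagram with several root edges into an equivalent diagram without distinct isomorphic nodes.*

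*Proof.* The first algorithm would decide Equal. The second would decide Iso, since two nonzero root vectors would be isomorphic exactly when their edges point to the same node. ∎

Because $d$ is arbitrary, the result also covers the multi-qubit labels considered in [5].

**Corollary 7.** *Suppose edge labels are scalar multiples of circuits over a fixed set of invertible algebraic gates, which may be placed on any consecutive qubits. If one gate is non-monomial, then equality is coNP-hard over a sufficiently large fixed number field. This applies to Clifford circuits and to matchgate circuits.*

*Proof.* If the gate $g$ acts on $m$ qubits, apply Theorem 2 with $d=2^m$ and $G=\langle g\rangle$. Replace each qudit node by a binary tree of depth $m$. ∎

### 3.3 Approximate comparison is BQP-complete

The difference constructed above can be exponentially small relative to the two vectors. One might therefore hope to merge nodes up to a numerical tolerance. Let **Fid**$(G)$ be the promise problem of deciding whether two nonzero root vectors, after normalization, have fidelity at least $2/3$ or at most $1/3$.

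**Theorem 8.** *Let $G\le U(2)$ be as in Sec. 2.2, with $X,Z\in G$. If $G$ is monomial, then Fid$(G)$ is in promise-BPP. Otherwise it is complete for promise-BQP, even at width two and when the two root edges differ only by a Pauli string.*

*If $H\in G$, then width one suffices, and Equal$(G)$ is also $\mathrm{C_=P}$-complete on towers.*

*Proof.* **Upper bounds.** Labels are unitary up to scalars, so node norms can be computed from the leaf upward. These norms give the branching probabilities needed to prepare the normalized state $\sum_y\lambda(y)|y\rangle$, one qubit at a time from the top.

Next, for $k=1,\dots,n$, apply the unitary part of the label on the path's edge out of level $k$. This operation is controlled by $y_n,\dots,y_k$, which have not yet been changed. Finally apply the unitary part of the root label. By (1), this prepares the normalized root vector, and the swap test puts Fid$(G)$ in promise-BQP.

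If $G$ is monomial, the second stage only permutes basis states and changes phases. For normalized root vectors $\phi,\psi$, we can thus sample $x$ from $|\phi(x)|^2$ classically and evaluate $\psi(x)/\phi(x)$. This estimator, as used by Van den Nest [10], has mean $\langle\phi|\psi\rangle$ and second moment at most one.

**Hardness.** A non-monomial $g\in G$ has four nonzero entries. Write
$$g=D_1RD_2,\qquad R=\cos(2\theta)Z+\sin(2\theta)X,\qquad 0<\theta<\pi/4,$$
with $D_1,D_2$ diagonal and unitary. Since $R^2=I$, the isometry
$$W=\tfrac1{\sqrt2}\big(|0\rangle\otimes D_1+|1\rangle\otimes D_1R\big)$$
satisfies $(X\otimes I)W=WR$.

We follow a circuit made of Clifford gates and rotations $e^{i\theta Q}$, where $Q$ is a Hermitian Pauli string with either sign. Let $\phi$ be its current state. We maintain a diagram for a unit vector $v$, together with a homomorphism $P\mapsto\tilde P$ between Pauli groups that fixes scalars, such that
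$$\langle v|\tilde P|v\rangle=\langle\phi|P|\phi\rangle\quad\text{for all }P. \tag{3}$$
The homomorphism is stored on generators. Initially $v=\phi=|0\dots0\rangle$ and $\tilde P=P$. For a Clifford gate $C$, replace $\tilde P$ by $\widetilde{C^\dagger PC}$ and keep the diagram.

For a rotation $e^{i\theta Q}$, let $\epsilon(P)$ be 0 if $P$ commutes with $Q$, and 1 otherwise. Set
$$u=\tfrac1{\sqrt2}\big(|0\rangle\otimes v+i|1\rangle\otimes\tilde Qv\big),\qquad v'=(W\otimes I)u,\qquad \tilde P'=X^{\epsilon(P)}\otimes I\otimes\tilde P .$$
The map $P\mapsto\tilde P'$ is again a homomorphism, and
$$\langle v'|\tilde P'|v'\rangle=\langle u|R^{\epsilon(P)}\otimes\tilde P|u\rangle .$$
If $\epsilon(P)=0$, this equals $\langle\phi|P|\phi\rangle$. If $\epsilon(P)=1$, it equals
$$\cos(2\theta)\langle\phi|P|\phi\rangle+i\sin(2\theta)\langle\phi|PQ|\phi\rangle .$$
In both cases it is $\langle\phi|e^{-i\theta Q}Pe^{i\theta Q}|\phi\rangle$, so (3) is preserved.

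Each of $(D_1\otimes I)u$ and $(D_2^{-1}\otimes I)u$ needs one node above the old root. Since $D_1R=gD_2^{-1}$, one further node represents $v'$, using the label $g\otimes I$ on its second edge. The width is at most two. If $g=H$, take $D_1=D_2=I$, and the diagram remains a tower.

The gate $e^{i\theta Z}$ is not Clifford. Modulo phases, the one-qubit Clifford group is the octahedral group, a maximal closed subgroup of $SO(3)$. Our gate set is therefore universal, and it is closed under inverses.

Take a BQP circuit with acceptance probability $p\ge0.99$ or $p\le0.01$. On rejection, apply $H$ to a fresh qubit, so that this qubit has $\langle Z\rangle=p$. Compile the circuit by the Solovay–Kitaev algorithm [11], changing this expectation by at most $0.01$. By (3), the fidelity of $v$ and $\tilde Zv$ is at least $0.98^2$ or at most $0.02^2$.

For $g=H$ we have $\theta=\pi/8$, so Clifford+$T$ circuits are followed exactly. Given a Boolean circuit $C$ on $m$ inputs, apply $H^{\otimes m}$, the phase $(-1)^{C(y)}$, and $H^{\otimes m}$ to $|0^m\rangle$, as in [12]. Flip a fresh qubit if the result is $0^m$. Toffoli gates have exact Clifford+$T$ circuits, so all of this is exact. The fresh qubit has $\langle Z\rangle=1$ precisely when $\sum_y(-1)^{C(y)}=0$. By (3), this is equivalent to $\tilde Zv=v$. ∎

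## 4 Succinctness of $G$-LIMDDs

In this section $d=2$.

### 4.1 Two diagrams are as succinct as a tensor network

**Theorem 9.** *Let $G$, as in Sec. 2.2, be neither monomial nor diagonalizable. From a tensor network over $K$ with state $\psi$, one can construct in polynomial time a $G$-LIMDD of width at most 32 with*
$$|e\rangle-|f\rangle=\eta\otimes\psi,$$
*where $\eta$ is an explicit nonzero product of states on at most four qubits each. Conversely, any such representation gives a tensor network for $\psi$ of size polynomial in the diagram.*

*Proof.* The vectors $\xi,N\xi$ are independent, so $J$ is invertible for $d=2$. Attach $J^{-1}$ to each open leg and apply Lemma 5.

For the converse, use (1). A Boolean circuit computes from $y$ which edges lie on its path. Each edge's indicator controls its scalar and its single-qubit matrices. Writing these gates as tensors and summing over $y$ gives a network for $|e\rangle$. An extra summed bit selects between $|e\rangle$ and $-|f\rangle$. Finally, contract the ancillas with a basis string on which $\eta$ is nonzero, and rescale. ∎

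### 4.2 One diagram can be exponentially larger than an MPS or a matchgate circuit

We now allow arbitrary complex labels, so the following bounds apply to every $G\le GL_2(\mathbb C)$.

**Theorem 10.** *Let $L\ge2$. The following hold for exact representation by a $GL_2(\mathbb C)$-LIMDD, in every variable order.*

*(a) Let $n=4L+3$ and $r=\binom{L+2}2$. The state*
$$\sum_{\substack{s,t\ge0\\ s+t\le L}}\ \bigotimes_{i=1}^n\Big(|0\rangle+\big(s+(L+i)t\big)|1\rangle\Big)$$
*is an MPS of bond dimension at most $r$, but requires width at least $2^L/r^3$.*

*(b) Let $k=3L+2$ and $n=10L+6$. For every $k\times n$ matrix outside a proper algebraic subset, its Slater determinant requires width at least $2^L/(L+1)$.*

*Proof sketch (full proof in App. B).* Counting ordinary subfunctions is not enough, because labels let each path choose its own local bases. We instead consider all product functionals on the top $L$ qubits. A diagram supplies $2^L$ linearly independent functionals whose residual states are isomorphic to its nodes. For both families, the isomorphism class of a residual almost determines the functional. In (a) this follows from uniqueness of tensor decompositions. In (b) it follows from the two highest particle-number components of the residual.

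## 5 Related work

The closest work is that of Quist et al. [5], discussed in the introduction. Their polynomial-time canonical forms, like those of [1], concern monomial labels. Hong et al. [4] use XP operators, and Sanders et al. [7] speed up the Pauli case. Theorem 2(1) extends the equality test to all finitely generated algebraic monomial groups of local labels. It uses standard group algorithms and follows the idea of Hopcroft and Karp [13] of discarding implied equalities. The main new content of Theorem 2 is in cases 2 and 3.

The knowledge compilation map [6] separates MPS from Pauli-LIMDDs and shows that exact fidelity is hard for them. Theorem 10(a) removes the restriction on the label group. Zhang [14] decides SLOCC equivalence of stabilizer states in polynomial time. Stabilizer states are Pauli towers, so that result contrasts with Theorem 8, where Hadamard labels occur inside the tower. Kronecker functional decision diagrams [15] also allow changes of basis, but fix one basis per variable.

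Liu and Meng [16] classify exact amplitudes of quantum circuits by their gate sets. Malz and Trivedi [17] prove BQP-completeness for local expectations in isometric tensor networks. Hardness of amplitudes alone does not make equality hard: applying the same local unitary layer to two stabilizer states can make their amplitudes hard while leaving their equality easy.

Several ingredients have precedents. The rotation step in Theorem 8 is a coherent form of the gadgets of measurement-based and Pauli-based computation [18, 19]. Counting with commuting square-zero variables is a standard device for permanents. The use of a bounded number of registers is in the spirit of Ben-Or and Cleve [20]. For $g=H$, Lemma 3 describes transversal Hadamard on one syndrome space of the four-qubit error-detecting code. We are not aware of an earlier use of such an identity to add decision diagrams.

## 6 Discussion

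For fixed, finitely generated algebraic label groups, and assuming P ≠ NP, equality and amplitudes are tractable exactly when the labels are monomial. The obstruction already appears for a group of order two and at constant width. Extensions of LIMDDs that keep efficient equality must therefore use monomial labels or restrict where other labels occur.

One such restriction deserves further study. Our constructions place non-monomial labels on many levels, and do not settle the complexity of comparing Pauli-LIMDDs with arbitrary local maps on their root edges only. It is also open whether Theorem 8 extends to non-monomial unitary groups without the Pauli matrices, and whether Theorem 10 holds for approximate representation.

## A Proof of the upper bounds in Theorem 2

### A.1 Equality is always in $\mathrm{C_=P}$

Fix an integral basis of $K$. By (1), each amplitude is an exponential sum of polynomial-time computable elements of $K$. These summands have a common denominator $D$ of polynomial bit length: multiply the denominators of all scalars and of all generator occurrences in the input.

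The coordinates $c_j(x)$ of $D(\langle x|e\rangle-\langle x|f\rangle)$ are therefore GapP functions. So is $\sum_{x,j}c_j(x)^2$, which vanishes exactly when $|e\rangle=|f\rangle$.

### A.2 Equality is in coNP for diagonalizable groups

Choose a basis $\zeta_1,\dots,\zeta_d$ of common left eigenvectors of $G$, over a fixed extension of $K$. Two vectors differ exactly when some functional $\zeta_{z_n}\otimes\dots\otimes\zeta_{z_1}$ distinguishes them. The string $z$ is the certificate.

To check it, assign to each node $v$ on level $k$ the value $(\zeta_{z_k}\otimes\dots\otimes\zeta_{z_1})|v\rangle$. Every label acts on the corresponding functional by a computable scalar. Hence the value of a node is a known linear combination of the values of its children. Each value is a sum over paths, with a common denominator as in A.1, so it has polynomial bit length.

### A.3 Equality is in P for monomial groups

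A monomial LIM maps a basis bra to a multiple of a basis bra. An amplitude can therefore be read along a single path, as in [1]. For equality, we need to shorten lists of generators.

**Lemma 11.** *Fix a finitely generated monomial group $G$. Given elements of $G^k$ whose components are words of length at most $\ell$, one can find in polynomial time a sublist of size $\operatorname{poly}(k,\log\ell)$ that generates the same group.*

*Proof.* The diagonal subgroup of $G$ has finite index, so it is finitely generated and abelian. For suitable $m$, its $m$-th powers form a normal subgroup $\Lambda\cong\mathbb Z^t$ with finite quotient $F=G/\Lambda$. Store an element of $G$ as a coset representative and an integer vector. Multiplication uses fixed tables and integer arithmetic. Since $G$ acts on $\Lambda$ through $F$, a word of length $\ell$ has coordinates of size $O(\ell)$.

View $F^k$ as a permutation group on $k|F|$ points. Membership in its subgroups is decidable in polynomial time. A member can also be expressed by a polynomial-length straight-line program in the generators [21]. Greedily select input elements until their images generate the image of the whole list in $F^k$. This selects $O(k)$ elements.

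For each remaining element $P_j$, such a program gives a product $Q_j$ of selected elements and their inverses with the same image. Then $z_j=Q_j^{-1}P_j$ lies in $\mathbb Z^{tk}$ and has norm at most $B=\ell\,2^{\operatorname{poly}(k)}$. Select $P_j$ whenever $z_j$ is outside the lattice generated by the previously selected vectors. This can be tested in polynomial time [22].

Each selection either raises the rank of the lattice or at least halves its covolume. At rank $s$, the covolume lies between 1 and $B^s$. The number of selections is thus $\operatorname{poly}(k,\log\ell)$. Every omitted $P_j=Q_jz_j$ is generated by the selected elements. ∎

We now test equality. Since nonzero labels are invertible, zero nodes can be found from the leaf upward. Give all edges into them the label 0. For each nonzero node $v$, follow nonzero edges to find a string $x_v$ with $\langle x_v|v\rangle\ne0$. If a root vector is zero, the answer is immediate.

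Otherwise, we maintain a list of *claims* $A|u\rangle=|v\rangle$ about nonzero nodes on one level. Their conjunction is equivalent to the input equality. Initially there is one claim. On each level, perform three steps.

1. **Check one amplitude.** Test each claim at $x_v$, and reject if a test fails.
2. **Discard implied claims.** For each pair $u,v$, write the operators of its claims as $\lambda_jP_j$, with $P_j\in G^k$. Keep the first claim and those selected by Lemma 11 from the list $P_1^{-1}P_j$.
3. **Descend.** In each remaining claim, the top factor of $A$ permutes and rescales basis vectors. The claim is therefore equivalent to $d$ equalities between LIM images of child edges. Discard such an equality if both sides are zero, and reject if exactly one is. Otherwise rewrite it as a claim on the next level.

To justify step 2, suppose the retained claims hold. Then $|u\rangle$ is an eigenvector of the selected elements, and hence of every $P_1^{-1}P_j$. Each discarded claim holds up to a scalar, and step 1 forces that scalar to be one. On level 0, step 1 decides all remaining claims.

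Every claim is built from the labels along two root paths, so its words and scalar have polynomial length. Lemma 11 bounds the number of retained claims on each level by a fixed polynomial. The algorithm therefore runs in polynomial time. This completes the proof of Theorem 2. ∎

## B Proof that matrix product states and matchgate states can need exponential width

Here isomorphism means equivalence under arbitrary local invertible maps. Fix a variable order. Let $Y$ be its first $L$ qubits and $B$ the remaining qubits. Applying a nonzero product functional on $Y$ to a state leaves a *residual* on $B$.

**Lemma 12.** *Suppose all residuals of $\psi$ are nonzero. Suppose also that, for each isomorphism class, the functionals with residuals in that class span a space of dimension at most $\Delta$. Then every diagram for $\psi$ in this order has width at least $2^L/\Delta$.*

*Proof.* Consider a vector $(g\otimes A)|v\rangle$, where $v$ has edges $e_0,e_1$. The two functionals $\langle b|g^{-1}$ are independent and leave the vectors $A|e_b\rangle$. Each is again a LIM applied to a node. Neither is zero, since that would produce a zero residual.

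Repeating this for $L$ levels gives $2^L$ product functionals, which are independent by induction. Their residuals are isomorphic to nodes on level $n-L$. At most $\Delta$ of them can belong to one node. ∎

### B.1 Proof of Theorem 10(a)

Let $\Omega=\{(s,t)\in\mathbb Z_{\ge0}^2:s+t\le L\}$ and $a_i(s,t)=s+(L+i)t$. Each $a_i$ is injective on $\Omega$, and no two are proportional. By bivariate Newton interpolation, restriction to $\Omega$ is a bijection from polynomials of degree at most $L$ to functions on $\Omega$.

The functional $\bigotimes_{i\in Y}(p_i\langle0|+q_i\langle1|)$ leaves the residual
$$\phi_F=\sum_{\omega\in\Omega}F(\omega)\bigotimes_{i\in B}\big(|0\rangle+a_i(\omega)|1\rangle\big),\qquad F=\prod_{i\in Y}(p_i+q_ia_i).$$
Each factor of $F$ vanishes on at most one point of $\Omega$. Thus $F$ is nonzero on at least $r-L\ge3$ points.

Split $B$ into three sets of $L+1$ qubits. On each set, the $r$ product vectors indexed by $\Omega$ are linearly independent. Indeed, their coordinates are products of distinct forms $a_i$. For $m\le L$, the products of $m$ out of $m+1$ such forms are a Lagrange basis of the homogeneous polynomials of degree $m$. The coordinates therefore span all functions on $\Omega$.

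In particular, $\phi_F$ is nonzero and determines $F$. By unique factorization, $F$ determines every ratio $(p_i:q_i)$. So a residual, up to a scalar, determines its functional up to a scalar.

We use the following case of Kruskal's theorem [23]. If two sums of tripartite product vectors are equal, and in each sum the factors on each party are linearly independent, then the sums have the same terms.

A LIM taking $\phi_F$ to $\phi_{F'}$ must therefore map nonzero terms to nonzero terms. Fix three points where $F$ is nonzero. There are at most $r^3$ choices for the points indexing their images. On each qubit, such a choice prescribes the images of three distinct lines in $\mathbb C^2$. It thus determines the LIM, and hence $\phi_{F'}$, up to a scalar.

Each class consequently arises from at most $r^3$ functionals up to scalars. Apply Lemma 12 with $\Delta=r^3$. ∎

### B.2 Proof of Theorem 10(b)

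Write $v_1,\dots,v_n$ for the columns of $V$ and $D(S)=\det V_S$. We will require finitely many nonzero polynomials in the entries of $V$ not to vanish, beginning with all $D(S)$. Imposing these requirements for all choices of $Y$ and of the subsets below excludes a proper algebraic subset. Note that $|B|=3k$.

Identify $|S\rangle$ with the multilinear monomial $x^S$. Up to a scalar, a product functional equals $\langle1|$ on some set $T\subseteq Y$ and $\langle0|+t_i\langle1|$ on each $i\in Y\setminus T$. Its residual is
$$\phi_{T,t}=\sum_{U\subseteq Y\setminus T}t^U h_{T\cup U},\qquad h_T=\sum_{\substack{S\subseteq B\\|S|=k-|T|}}D(T\cup S)\,x^S .$$
Its highest-degree part is $h_T$, in which every coefficient is nonzero. Suppose a LIM maps $\phi_{T,t}$ to $\phi_{T',t'}$. We show that $T=T'$ and that $t,t'$ are proportional.

**Step 1: all local maps are triangular.** Up to a scalar, an upper triangular matrix substitutes $x_j\mapsto a_jx_j+b_j$ with $a_j\ne0$. This preserves the degree and the support of the highest-degree part. Every other invertible matrix has the form $uXu'$ with $u,u'$ upper triangular.

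Let $I$ be the set of sites of the second kind. Absorbing the triangular factors gives $X_I\phi_1=\phi_2$. Here $\phi_1,\phi_2$ have degrees $k_1,k_2\le k$, and each contains all multilinear monomials of its degree. The operator $X_I$ sends $x^S$ to $x^{S\triangle I}$, so $|I|\le k_1+k_2\le2k$.

There is therefore a monomial of degree $k_1$ avoiding $I$, which gives $k_2\ge k_1+|I|$. Symmetrically, $k_1\ge k_2+|I|$. Hence $I$ is empty, and
$$\lambda\,\phi_{T,t}\big((a_jx_j+b_j)_j\big)=\phi_{T',t'}(x) \tag{4}$$
for some $\lambda\ne0$. Both sides have degree $k'=k-|T|=k-|T'|$.

**Step 2: the highest degree determines $T$.** Choose $S_0\subseteq B$ of size $k'-2$ and four further elements $p,q,u,w\in B$. Write $c_{ij}=D(T\cup S_0\cup\{i,j\})$. The ratio
$$\frac{c_{pu}\,c_{qw}}{c_{pw}\,c_{qu}}$$
is unchanged when the variables or the polynomial $h_T$ are rescaled. By (4), it is the same for $T$ and $T'$.

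If $T\ne T'$, the eight minors involved are irreducible and pairwise non-proportional polynomials in $V$. Equality of the ratios is then a nontrivial polynomial condition, which we exclude. So $T=T'$.

Now (4) gives $\lambda\prod_{j\in S}a_j=1$ for every $k'$-subset $S$ of $B$. All $a_j$ therefore have a common value $a$, and $\lambda a^{k'}=1$.

**Step 3: the next degree determines $t$ up to scale.** Put $z_j=b_j$ for $j\in B$, and $z_i=t_i-at'_i$ for $i\in Y\setminus T$. The terms of degree $k'-1$ in (4) give
$$\sum_{m\notin T\cup R}z_m\,D(T\cup R\cup\{m\})=0\qquad(R\subseteq B,\ |R|=k'-1). \tag{5}$$

We first show that $z_j=0$ whenever $j-1,j,j+1$ all lie in $B$. Choose $R_0\subseteq B$ of size $k'-2$ avoiding these three indices. Set $U=T\cup R_0$, and define
$$[p,m]=\det(V_U,v_p,v_m),\qquad \epsilon_m=(-1)^{|\{u\in U:\,u>m\}|}.$$
Sorting columns gives $D(U\cup\{p,m\})=\epsilon_p\epsilon_m\operatorname{sgn}(m-p)[p,m]$. Thus (5), with $R=R_0\cup\{p\}$, becomes
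$$\sum_{m\notin U}z_m\epsilon_m\operatorname{sgn}(m-p)[p,m]=0\qquad(p=j-1,j,j+1). \tag{6}$$

The quotient of $\mathbb C^k$ by the columns in $U$ has dimension two. Hence there is a nontrivial relation $\sum_p\mu_p[p,m]=0$, valid for every $m$. All three $\mu_p$ are nonzero because all maximal minors are nonzero. Combine the equations (6) with these coefficients.

For $m\ne j$, the sign $\operatorname{sgn}(m-p)$ is the same for all $p\ne m$ among the three indices. Since $[m,m]=0$, the coefficient of $z_m$ vanishes. The coefficient of $z_j\epsilon_j$ is
$$\mu_{j-1}[j-1,j]-\mu_{j+1}[j+1,j]=2\mu_{j-1}[j-1,j]\ne0 .$$
Therefore $z_j=0$.

Let $B_0$ contain the remaining indices of $B$. Each is adjacent to $Y$ or equals 1 or $n$, so $|B_0|\le2L+2$. Since $k'\ge|B_0|+|Y\setminus T|$, we can choose a $k'$-set $S$ with $B_0\subseteq S\subseteq B$, and distinct elements $s_i\in S\setminus B_0$ for $i\in Y\setminus T$.

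Apply (5) to the sets $R=S\setminus\{s_i\}$. All terms with $m\in B$ vanish. This leaves a square linear system for the $z_i$ with $i\in Y\setminus T$. Its determinant is a nonzero polynomial in $V$: under the specialization $V_{T\cup S}=I$ and $v_i=v_{s_i}$, its matrix is diagonal with entries $\pm1$. We require this determinant not to vanish. Then all $z_i$ are zero, so $t=at'$.

**Conclusion.** Up to scalars, the functionals belonging to one class have the same $T$ and parameters $\sigma t$, for a fixed vector $t$ and $\sigma\in\mathbb C$. Such a functional is a polynomial of degree at most $L$ in $\sigma$. These functionals therefore span a space of dimension at most $L+1$, and Lemma 12 gives the bound. ∎
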